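# Exact confidence dependence for the last iterate of stochastic gradient descent with non-smooth functions

Claude

*Autonomous unpublished manuscript*

## Abstract

With non-smooth convex costs and the classical step sizes, the last iterate of stochastic gradient descent (SGD) is suboptimal by a factor $\log k$ after $k$ iterations. The known bounds that hold with probability $1-\delta$ multiply this factor by $\log(1/\delta)$, and Harvey, Liaw, Plan and Randhawa (2019) asked for the exact dependence on $\delta$. We show that the two logarithms add. Until it reaches the trivial constant bound, the worst-case error has order $(\log k+\log(1/\delta))/k$ for strongly convex costs, and $(\log k+\log(1/\delta))/\sqrt k$ for convex costs on a bounded set. We also find the exact leading constant when either logarithm dominates, and determine it within a factor of two in between. The optimal almost sure rates of the two schedules follow. The proof is a backward recursion for the moment generating function of a Moreau envelope of the cost.

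## 1 Introduction

A guarantee in expectation describes an average over many runs of a stochastic algorithm, while a model is usually trained once. High probability analysis instead bounds the error level that a single run exceeds with probability at most $\delta$. It is a standard part of the theory of stochastic optimization, e.g., (Nemirovski et al., 2009; Rakhlin et al., 2012).

Concretely, consider minimizing a convex, possibly non-differentiable function $f$ over a convex set $\mathcal X\subseteq\mathbb R^d$ by projected SGD:

$$X_{k+1}=\Pi_{\mathcal X}\big(X_k-\alpha_k(g_k-Z_k)\big).\tag{1}$$

Here $g_k$ is a subgradient at $X_k$, $Z_k$ is zero-mean noise, and $\alpha_k>0$ is the step size. The classical choices are $\alpha_k=a/k$ for strongly convex $f$, and $\alpha_k=a/\sqrt k$ for convex $f$ and bounded $\mathcal X$. Let $Q_k(\delta)$ be the smallest level that $f(X_k)-\min_{\mathcal X} f$ exceeds with probability at most $\delta$ on every problem in the class under study.

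We study $Q_k(\delta)$ as a joint function of $k$ and $\delta$. Shamir and Zhang (2013) bounded the expected error by $O(\alpha_k\log k)$. For Lipschitz costs and bounded noise, Harvey et al. (2019) proved

$$\alpha_k\log k\ \lesssim\ Q_k(\delta)\ \lesssim\ \alpha_k\,\log k\,\log(1/\delta).\tag{2}$$

For strongly convex costs they also gave a lower bound of order $\log(1/\delta)/k$. They left the exact dependence on $\delta$ as an open question. In the strongly convex case, the gap is between a sum and a product of the two logarithms. In the convex case, they raised the possibility of a bound of order $(\log k+\sqrt{\log(1/\delta)})/\sqrt k$. The gap already matters at $\delta=1/\mathrm{poly}(k)$, the level needed to control all iterates at once.

**Contributions.** We answer both parts of the question. In both settings, for all large $k$ and all $\delta\le 1/2$,

$$Q_k(\delta)\asymp\min\big\{1,\ \alpha_k\big(\log k+\log(1/\delta)\big)\big\}.\tag{3}$$

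Thus the product in (2) can be replaced by a sum, while a square-root dependence on $\log(1/\delta)$ is impossible.

Our upper bound is non-asymptotic and dimension-free. It attaches $\log k$ to the squared norm bound $M^2$ of the stochastic subgradients. It attaches $\log(1/\delta)$ only to the variance proxy $\sigma^2$ of the noise in a single direction, which can be $d$ times smaller. Our lower bound matches the leading constant when either logarithm dominates. In between, it matches up to the factor $1+\sigma^2/M^2\le2$. We also obtain additive bounds for arbitrary step sizes and for unbounded sub-Gaussian gradients.

The closest results after (Harvey et al., 2019) are those of Liu and Zhou (2024) and Eldowa and Paudice (2024). These works extend last-iterate tail bounds to more general domains, geometries and noise distributions. For the classical step sizes, their bounds retain the product of logarithms. Such a product corresponds to controlling the moment generating function of the error at arguments of order $1/(\alpha_k\log k)$. We control it at arguments of order $1/\alpha_k$.

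A different line of work changes the step sizes. Jain et al. (2019) remove the factor $\log k$ when the horizon is known in advance. Kornowski and Shamir (2026) and de Feo (2026) show that logarithmic losses are unavoidable for horizon-free schedules. Almost sure last-iterate rates are studied in (Ou et al., 2026), and the design of a subgradient method with optimal failure exponent in (van Parys, 2026).

Our proof uses three existing ideas. Moving a comparison point towards the current iterate is due to Zamani and Glineur (2023). The Moreau envelope was used as a Lyapunov function for stochastic subgradient methods by Davis and Drusvyatskiy (2019). Backward induction on a moment generating function appears in (Liu et al., 2023). The new step is to absorb the noise variance into the smoothing parameter of the envelope, which lets the argument of the moment generating function stay fixed.

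Section 2 states the assumptions and proves a one-step inequality. Section 3 presents the upper and lower bounds. Section 4 evaluates them in closed form and derives (3). Section 5 proves the main lemma, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Setup and preliminaries

The norm $\|\cdot\|$ is Euclidean and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. The initial point $X_1\in\mathcal X$ is deterministic.

**Assumption 1.** The set $\mathcal X$ is closed and convex. The function $f:\mathcal X\to\mathbb R$ is convex and continuous, and has a minimizer $x^\star$.

We write $F=f-f(x^\star)$ for the error and $\tilde g_k=g_k-Z_k$ for the stochastic subgradient. Let $(\mathcal F_k)$ be a filtration such that $X_k$ and $g_k$ are $\mathcal F_k$-measurable and $Z_k$ is $\mathcal F_{k+1}$-measurable.

**Assumption 2 (Sub-Gaussian noise).** For each $k$, we have $g_k\in\partial f(X_k)$ and $\mathbb E[Z_k\mid\mathcal F_k]=0$. For some $\sigma>0$,

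$$\mathbb E\big[e^{v^\top Z_k}\mid\mathcal F_k\big]\le e^{\sigma^2\|v\|^2/2}\qquad\text{for all }v\in\mathbb R^d\text{ and all }k.$$

**Assumption 3 (Bounded stochastic subgradients).** For each $k$, $\|\tilde g_k\|\le M$ almost surely.

The noise distribution may depend on the whole past. Assumption 3 gives $\|g_k\|\le M$. By Hoeffding's lemma, it also gives the inequality in Assumption 2 with $\sigma=M$. We therefore take $\sigma\le M$ whenever Assumption 3 is in force. Section 3.3.2 relaxes this assumption.

**Assumption 4 (Classical step sizes).** One of the following holds.

- **(S)** The function $f$ is $\mu$-strongly convex, and $\alpha_k=a/k$ with $a\mu>1/2$. We set $c_0=1/(a\mu)$, and put $D=0$ in the bounds below.
- **(C)** We have $\|x-x^\star\|\le D$ on $\mathcal X$, and $\alpha_k=a/\sqrt k$ with $a>0$. We set $c_0=0$.

In both cases $0\le c_0<2$. In case (S), strong convexity gives the standard inequality

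$$F(X_k)\le \|g_k\|^2/(2\mu).\tag{4}$$

### 2.1 Moreau envelope of the error

For $\lambda>0$, define

$$F_\lambda(x)=\min_{p\in\mathcal X}\Big\{F(p)+\frac{\|x-p\|^2}{2\lambda}\Big\}.$$

The minimizer is unique and depends continuously on $x$.

**Lemma 1.** Under Assumption 1, the following hold for every $x\in\mathcal X$.

1. $F_\lambda(x)$ is nonincreasing in $\lambda$, and $0\le F_\lambda(x)\le\min\{F(x),\|x-x^\star\|^2/(2\lambda)\}$.
2. $F(x)\le F_\lambda(x)+\lambda\|g\|^2/2$ for every $g\in\partial f(x)$.
3. If $f$ is $\mu$-strongly convex, then $(\lambda+1/\mu)F_\lambda(x)$ is nonincreasing in $\lambda$.

Appendix A contains the proof.

### 2.2 Worst-case quantiles

**Definition 1.** Fix $a,M,\sigma$, together with $\mu$ in case (S) or $D$ in case (C). The worst-case quantile is

$$Q_k(\delta)=\sup\ \inf\{q:\mathbb P(F(X_k)>q)\le\delta\}.$$

The supremum is over all dimensions, sets, functions, initial points and oracles satisfying Assumptions 1–4.

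**Definition 2.** For $A,B\ge0$, let

$$R(A,B)=\inf_{c_0<c<2}\Big\{\frac{A}{2c}+\frac{B}{2-c}\Big\}.$$

The function $R$ is nondecreasing in each argument and positively homogeneous. The closed form (12) below shows that it is continuous.

### 2.3 Key technical lemma

The next lemma moves an exponential moment one iteration back. The argument $\theta$ is unchanged, and only the smoothing parameter is updated.

**Lemma 2.** Let Assumptions 1 and 2 hold. Fix an index $l$ and numbers $\theta,\lambda>0$ such that

$$\lambda^+:=\lambda+2\alpha_l-\theta\sigma^2\alpha_l^2>0 .$$

Then

$$\mathbb E\Big[\exp\Big(\theta F_\lambda(X_{l+1})-\frac{\theta\alpha_l^2\|\tilde g_l\|^2}{2\lambda}\Big)\,\Big|\,\mathcal F_l\Big]\le\exp\big(\theta F_{\lambda^+}(X_l)\big).\tag{5}$$

*Proof.* Write $\alpha=\alpha_l$. Let $p$ attain the minimum in $F_{\lambda^+}(X_l)$, and put

$$y=X_l-p,\qquad \tau=\frac{\alpha}{\lambda+\alpha},\qquad p'=p+\tau y\in\mathcal X.$$

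These quantities are $\mathcal F_l$-measurable. Convexity and the subgradient inequality give

$$F(p')\le F(p)+\tau\big(F(X_l)-F(p)\big)\le F(p)+\tau g_l^\top y .$$

The projection is nonexpansive and $\alpha(1-\tau)/\lambda=\tau$, so

$$\frac{\|X_{l+1}-p'\|^2}{2\lambda}\le\frac{\|(1-\tau)y-\alpha\tilde g_l\|^2}{2\lambda}
=\frac{\lambda\|y\|^2}{2(\lambda+\alpha)^2}-\tau\tilde g_l^\top y+\frac{\alpha^2\|\tilde g_l\|^2}{2\lambda}.$$

Adding the two inequalities yields

$$F_\lambda(X_{l+1})-\frac{\alpha^2\|\tilde g_l\|^2}{2\lambda}\le F(p)+\frac{\lambda\|y\|^2}{2(\lambda+\alpha)^2}+\tau Z_l^\top y .$$

By Assumption 2, the left side of (5) is therefore at most

$$\exp\Big(\theta F(p)+\frac{\theta\|y\|^2}{2}\cdot\frac{\lambda+\theta\sigma^2\alpha^2}{(\lambda+\alpha)^2}\Big).$$

The positive numbers $\lambda+\theta\sigma^2\alpha^2$ and $\lambda^+$ sum to $2(\lambda+\alpha)$, so their product is at most $(\lambda+\alpha)^2$. The last fraction is thus at most $1/\lambda^+$, and (5) follows from the choice of $p$. ∎

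## 3 High probability rates for the last iterate $X_k$

### 3.1 Rates for arbitrary step sizes

We start with a bound that needs neither strong convexity nor a bounded domain.

**Proposition 1.** Let Assumptions 1–3 hold, with arbitrary deterministic positive step sizes. Fix $k\ge2$, and put $A_l=\alpha_l+\dots+\alpha_k$ and $\bar\alpha=\max_{l<k}\alpha_l$. With probability at least $1-\delta$,

$$F(X_k)\le\frac{\|X_1-x^\star\|^2}{2A_1}+\frac{M^2}{2}\Big(\alpha_k+\sum_{l<k}\frac{\alpha_l^2}{A_{l+1}}\Big)+\bar\alpha\,\sigma^2\log\frac1\delta .\tag{6}$$

*Proof.* Take $\theta=1/(\sigma^2\bar\alpha)$ and $\lambda=A_{l+1}$ in Lemma 2, so that $\lambda^+\ge A_l$. Iterating over $l=k-1,\dots,1$ gives

$$\frac1\theta\log\mathbb E\,e^{\theta F_{\alpha_k}(X_k)}\le F_{A_1}(X_1)+\sum_{l<k}\frac{\alpha_l^2M^2}{2A_{l+1}}.$$

Now apply parts 1 and 2 of Lemma 1, followed by Markov's inequality. ∎

**Remark 1.** With a suitably tuned constant step size, (6) gives

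$$F(X_k)\le\|X_1-x^\star\|\sqrt{\frac{M^2(2+\log k)+2\sigma^2\log(1/\delta)}{k}} .$$

The $\log k$ penalty thus becomes negligible at high confidence. For the classical schedules, however, $\bar\alpha=\alpha_1$ does not decay, and a finer argument is required.

### 3.2 Main result: additive rates for the classical step sizes

The main step is to bound the moment generating function of the error at an argument of order $1/\alpha_k$.

**Lemma 3.** Let Assumptions 1, 2 and 4 hold, and suppose that $\|g_l\|\le M$ almost surely for all $l$. For every $c\in(c_0,2)$ there is a constant $C$, depending only on $c$ and $c_0$, with the following property. For each $k\ge1$ there are deterministic weights $w_1,\dots,w_{k-1}$ such that

$$0\le w_l\le C\alpha_k,\qquad \sum_{l<k}w_l\le\alpha_k\Big(\frac{\log k}{2c}+C\Big),\tag{7}$$

and, for $\theta=(2-c)/(\sigma^2\alpha_k)$,

$$\mathbb E\exp\Big(\theta F(X_k)-\theta\sum_{l<k}w_l\|\tilde g_l\|^2\Big)\le\exp\Big(C\theta\alpha_k\Big(M^2+\frac{D^2}{a^2}\Big)\Big).\tag{8}$$

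Section 5 proves the lemma. Substituting $\|\tilde g_l\|\le M$ in (8) and applying Markov's inequality gives our main result.

**Theorem 1.** Let Assumptions 1–4 hold and let $c\in(c_0,2)$. For every $k\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$F(X_k)\le\alpha_k\left[\frac{M^2\log k}{2c}+\frac{\sigma^2\log(1/\delta)}{2-c}+C\Big(M^2+\frac{D^2}{a^2}\Big)\right],\tag{9}$$

where $C$ depends only on $c$ and $c_0$.

**Remark 2.** The parameter $c$ belongs to the analysis alone. The algorithm depends on neither $c$, $\delta$ nor the horizon.

### 3.3 Discussions and interpretations

#### 3.3.1 Simultaneous and almost sure bounds

Apply (9) with $\delta/(k(k+1))$ in place of $\delta$ and take a union bound. With probability at least $1-\delta$, the error is then $O(\alpha_k(\log k+\log(1/\delta)))$ for all $k\ge2$ simultaneously. The same argument applied to (2) gives $\alpha_k\log^2k$. The resulting almost sure rate is optimal.

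**Corollary 1.** Under Assumptions 1–4, almost surely

$$\limsup_{k\to\infty}\frac{F(X_k)}{\alpha_k\log k}\le R(M^2,\sigma^2).$$

In each of the cases (S) and (C), there is a one-dimensional problem with i.i.d. noise for which the left side is almost surely positive.

#### 3.3.2 Unbounded stochastic subgradients

The logarithms still add when the norm of $\tilde g_l$ is only sub-Gaussian.

**Proposition 2.** In Theorem 1, replace Assumption 3 by

$$\mathbb E\big[\exp(\|\tilde g_l\|^2/M^2)\mid\mathcal F_l\big]\le e\qquad\text{for all }l.\tag{10}$$

Then (9) holds with probability at least $1-2\delta$ after $C\alpha_kM^2\log(1/\delta)$ is added to its right side.

Corollary 1 and Proposition 2 are proved in Appendix C.

#### 3.3.3 Role of the bounded domain

In case (C), Proposition 2 fails on unbounded domains, where the product of logarithms does occur.

Take $\mathcal X=\mathbb R$, $X_1=0$ and i.i.d. noise $Z_l\sim\mathcal N(0,\sigma^2)$. For $\delta<1/2$, let $z$ be the upper $\delta$-quantile of $\mathcal N(0,1)$. Put

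$$\zeta=a\sigma z\sqrt{\log k},\qquad b=\frac{\zeta}{4a\sqrt k},\qquad f(x)=b\max\{x,0\}.$$

If $z^2\log k\le k$, then (10) holds with $M=3\sigma$. We have $X_k\ge\sum_{l<k}\alpha_lZ_l-\zeta/2$, and the sum is Gaussian with variance at least $a^2\sigma^2\log k$. Hence, with probability at least $\delta$,

$$F(X_k)\ge b\zeta/2=\alpha_k\sigma^2z^2(\log k)/8 .$$

Here $z^2\sim2\log(1/\delta)$ as $\delta\to0$.

### 3.4 Matching lower bound

The next theorem covers the confidence levels at which the bound (9) tends to zero. It is proved in Appendix B.

**Theorem 2.** Fix the parameters in Definition 1. Let $\delta_k\in(0,1/2]$ and $u_k=\log(1/\delta_k)$, and suppose that $\alpha_ku_k\to0$. Put $N_k=\log k+u_k$. For every fixed $r\in[0,\sigma^2]$,

$$R\big((M^2-r)\log k,\ r u_k\big)-o(N_k)\ \le\ \frac{Q_k(\delta_k)}{\alpha_k}\ \le\ R\big(M^2\log k,\ \sigma^2u_k\big)+o(N_k).\tag{11}$$

As in (Harvey et al., 2019), the hard problem depends on $k$, and its dimension grows with $k$.

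## 4 Bounded noise: analytical characterization of the quantile

For $A,B>0$, the convex function of $c$ in Definition 2 is minimized over $(0,2)$ at $c=2\sqrt A/(\sqrt A+\sqrt{2B})$. If this point lies below $c_0$, the infimum is approached at $c_0$. Substituting gives

$$R(A,B)=\frac{\big(\sqrt A+\sqrt{2B_1}\big)^2}{4}+\frac{B-B_1}{2-c_0},\qquad B_1=\min\Big\{B,\ \frac{(2-c_0)^2}{2c_0^2}A\Big\},\tag{12}$$

with $B_1=B$ when $c_0=0$. The formula also holds if $A=0$ or $B=0$.

In case (C), therefore, $R(A,B)=(\sqrt A+\sqrt{2B})^2/4$. In case (S) with the usual choice $a=1/\mu$, the same expression holds for $2B\le A$, and $R(A,B)=A/2+B$ otherwise.

### 4.1 Leading constants

Taking $r=0$ and $r=\sigma^2$ in Theorem 2 gives, respectively,

$$Q_k(\delta_k)\sim\frac{\alpha_kM^2\log k}{4}\quad\text{if }u_k=o(\log k),\qquad
Q_k(\delta_k)\sim\frac{\alpha_k\sigma^2u_k}{2-c_0}\quad\text{if }\log k=o(u_k).$$

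The coefficient $1/4$ agrees with the one found by Zamani and Glineur (2023) for the noiseless method with constant steps.

For the intermediate regime, take $r=M^2\sigma^2/(M^2+\sigma^2)$. Homogeneity of $R$ gives

$$\frac{M^2}{M^2+\sigma^2}-o(1)\ \le\ \frac{Q_k(\delta_k)}{\alpha_kR(M^2\log k,\sigma^2u_k)}\ \le\ 1+o(1).\tag{13}$$

The constant on the left is at least $1/2$. It approaches $1$ as $\sigma/M\to0$, which is the situation when the noise is spread over many directions. In that limit the whole expression (12), including its cross term, is sharp.

### 4.2 Comparison with the rates in (2)

Harvey et al. (2019) assume that $f$ is $1$-Lipschitz, with $\|g_k\|\le1$ and $\|Z_k\|\le1$. They take $a=\mu=1$ in case (S). In case (C) they take $a=1$ and a set of diameter at most $1$. Such problems satisfy our assumptions with $M=2$ and $\sigma=1$. Theorem 1, with $c=3/2$ and $c=1$ respectively, improves their upper bounds as follows.

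| Case | Bound in (2) | Theorem 1 |
|---|---|---|
| (S) | $O(\log k\,\log(1/\delta))/k$ | $\big(\tfrac43\log k+2\log(1/\delta)+O(1)\big)/k$ |
| (C) | $O(\log k\,\log(1/\delta))/\sqrt k$ | $\big(2\log k+\log(1/\delta)+O(1)\big)/\sqrt k$ |

The error is also at most $1$ deterministically. This proves the upper bound in (3).

For the lower bound, take $M=\sigma=1$, and $D=1/2$ in case (C). The problems constructed in Appendix B then have $1$-Lipschitz costs and $\|Z_k\|\le1$, so they belong to the class of Harvey et al. On these problems, (13) gives the lower bound in (3) along every sequence with $\alpha_ku_k\to0$.

It follows that there are $\epsilon_0>0$ and $k_0$ such that the lower bound holds, with a fixed constant, whenever $k\ge k_0$, $\delta\le1/2$ and $\alpha_k\log(1/\delta)\le\epsilon_0$. Otherwise we could extract a sequence violating (13). Since quantiles increase as $\delta$ decreases, they stay above a positive constant for all smaller $\delta$. This completes the proof of (3).

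## 5 Proof of Lemma 3

Fix $k$ and $c$, and put

$$\theta=\frac{2-c}{\sigma^2\alpha_k},\qquad \varepsilon=\frac{c-c_0}{8}<\frac14,\qquad m=\lfloor\varepsilon k\rfloor,\qquad n=k-m.$$

Constants denoted by $C$ depend only on $c$ and $c_0$. Weights not defined below are zero.

*The last $m$ iterations.* Define the smoothing parameters backwards by

$$\lambda_k=c\alpha_k,\qquad \lambda_l=\lambda_{l+1}+2\alpha_l-\theta\sigma^2\alpha_l^2\quad(n\le l<k).$$

For such $l$, write $s=k-l$ and $\rho=\alpha_l/\alpha_k$. For both schedules, $1\le\rho\le k/l\le1+2s/k$. Therefore

$$2-(2-c)\rho\ \ge\ c-4s/k\ \ge\ c/2,$$

and

$$\lambda_l-\lambda_{l+1}=\alpha_k\rho\big(2-(2-c)\rho\big)\ge\alpha_k(c-4s/k)\ge c\alpha_k/2 .$$

In particular, every $\lambda_l$ is positive. Summing these increments gives

$$\lambda_{l+1}\ge\alpha_k\,s\,(c-2s/k),\qquad \lambda_n\ge\frac{(m+1)c\alpha_k}{2}\ge\frac{\varepsilon ck\alpha_k}{2}.\tag{14}$$

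Set $w_l=\alpha_l^2/(2\lambda_{l+1})$ for $n\le l<k$. With $v=2s/(ck)\le1/4$, we obtain

$$w_l\le\frac{\alpha_k}{2cs}\cdot\frac{(1+2v)^2}{1-v}\le\frac{\alpha_k}{2cs}(1+8v)=\frac{\alpha_k}{2c}\Big(\frac1s+\frac{16}{ck}\Big).$$

Since $m\le ck/8$, it follows that

$$w_l\le\frac{3\alpha_k}{2c},\qquad\sum_{l=n}^{k-1}w_l\le\frac{\alpha_k}{2c}(\log k+3).\tag{15}$$

Part 2 of Lemma 1 gives $F(X_k)\le F_{\lambda_k}(X_k)+\alpha_kM^2$. Applying Lemma 2 for $l=k-1,\dots,n$ then yields

$$\mathbb E\Big[\exp\Big(\theta F(X_k)-\theta\sum_{l=n}^{k-1}w_l\|\tilde g_l\|^2\Big)\Big|\,\mathcal F_n\Big]\le\exp\big(\theta\alpha_kM^2+\theta F_{\lambda_n}(X_n)\big).\tag{16}$$

It remains to control $F_{\lambda_n}(X_n)$.

*Case (C).* Here $\varepsilon=c/8$ and $k\alpha_k^2=a^2$. By part 1 of Lemma 1 and (14),

$$F_{\lambda_n}(X_n)\le\frac{D^2}{2\lambda_n}\le\frac{8\alpha_kD^2}{c^2a^2}.$$

Together with (15) and (16), this proves the lemma.

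*Case (S).* Here $k\alpha_k=a$ and $1/\mu=c_0a$. Define

$$\bar\lambda=\frac{\varepsilon ca}{2},\qquad \kappa=\frac{c_0+4\varepsilon}{c_0+\varepsilon c/2}>1,\qquad l_0=\Big\lceil\frac{\kappa(\kappa+1)}{\kappa-1}\Big\rceil .$$

We may assume that $n>l_0$ and $k/(n-1)\le1+2\varepsilon$. These conditions hold once $k$ exceeds a threshold depending only on $c$ and $c_0$. Below that threshold, (4) gives $F(X_k)\le c_0k\alpha_kM^2/2\le C\alpha_kM^2$, so the lemma holds with zero weights.

By (14), $F_{\lambda_n}\le F_{\bar\lambda}$. Before time $n$ we keep the smoothing parameter equal to $\bar\lambda$ and shrink the argument of the moment generating function:

$$\theta_n=\theta,\qquad\theta_l=\frac{l}{l+\kappa}\,\theta_{l+1}\quad(l_0\le l<n).$$

For $l\ge l_0$ we have $(\kappa-1)l-\kappa\ge(\kappa-1)(l+\kappa)/2$. Hence

$$\frac{\theta_{l+1}}{l}-\frac{\theta_l}{l-1}=\theta_{l+1}\,\frac{(\kappa-1)l-\kappa}{l(l-1)(l+\kappa)}\ge\frac{(\kappa-1)\theta_{l+1}}{2l^2}.$$

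Telescoping gives

$$\frac{\theta_{l+1}}{l}\le\frac{\theta}{n-1}\quad(l_0-1\le l<n),\qquad
\sum_{l=l_0}^{n-1}\frac{\theta_{l+1}}{l^2}\le\frac{2\theta}{(\kappa-1)(n-1)}.\tag{17}$$

The first inequality in (17) implies

$$\theta_{l+1}\sigma^2\alpha_l\le(2-c)(1+2\varepsilon)\le2-(c_0+4\varepsilon).$$

Thus, for $l_0\le l<n$, Lemma 2 applies to the pair $(\theta_{l+1},\bar\lambda)$, and

$$\lambda^++\frac1\mu\ \ge\ \bar\lambda+\frac1\mu+\frac{(c_0+4\varepsilon)a}{l}=\Big(\bar\lambda+\frac1\mu\Big)\Big(1+\frac\kappa l\Big).$$

Part 3 of Lemma 1 now gives $\theta_{l+1}F_{\lambda^+}\le\theta_lF_{\bar\lambda}$. Setting $w_l=\theta_{l+1}\alpha_l^2/(2\theta\bar\lambda)$ for $l_0\le l<n$, we conclude that

$$\mathbb E\big[\exp\big(\theta_{l+1}F_{\bar\lambda}(X_{l+1})-\theta w_l\|\tilde g_l\|^2\big)\mid\mathcal F_l\big]\le\exp\big(\theta_lF_{\bar\lambda}(X_l)\big).\tag{18}$$

Finally, (17) and (4) give

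$$\sum_{l=l_0}^{n-1}w_l\le\frac{a^2}{\bar\lambda(\kappa-1)(n-1)}\le C\alpha_k,\qquad
\theta_{l_0}F_{\bar\lambda}(X_{l_0})\le\frac{\theta\,l_0M^2}{2\mu(n-1)}\le C\theta\alpha_kM^2 .$$

The first bound and (15) prove (7). Starting from (16), iterating (18) down to $l_0$ and using the second bound proves (8). ∎

## 6 Conclusions

For non-smooth SGD with the classical step sizes, the last-iterate penalty $\log k$ and the confidence term $\log(1/\delta)$ add. This determines the order of the worst-case quantile for every $\delta\le1/2$, and gives the optimal almost sure rates $(\log k)/k$ and $(\log k)/\sqrt k$. The leading constant is exact when either logarithm dominates. When the two are comparable, we determine it only up to the factor $1+\sigma^2/M^2$, and its exact value remains open.

## References

Davis, D. and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization* 29(1).

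de Feo, F. (2026). Optimal last-iterate rates for strongly convex stochastic gradient descent. arXiv:2612.41420.

Eldowa, K. and Paudice, A. (2024). General tail bounds for non-smooth stochastic mirror descent. *AISTATS*.

Harvey, N. J. A., Liaw, C., Plan, Y. and Randhawa, S. (2019). Tight analyses for non-smooth stochastic gradient descent. *COLT*.

Jain, P., Nagaraj, D. and Netrapalli, P. (2019). Making the last iterate of SGD information theoretically optimal. *COLT*.

Kornowski, G. and Shamir, O. (2026). Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870.

Liu, Z., Nguyen, T. D., Nguyen, T. H., Ene, A. and Nguyen, H. L. (2023). High probability convergence of stochastic gradient methods. *ICML*.

Liu, Z. and Zhou, Z. (2024). Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*.

Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization* 19(4).

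Ou, W., Paudice, A. and Wang, X. (2026). Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151.

Rakhlin, A., Shamir, O. and Sridharan, K. (2012). Making gradient descent optimal for strongly convex stochastic optimization. *ICML*.

Shamir, O. and Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*.

van Parys, B. P. G. (2026). A stochastic subgradient method with optimal failure exponent. arXiv:2609.37425.

Zamani, M. and Glineur, F. (2023). Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.

## Appendix A.

*Proof of Lemma 1.* Monotonicity and nonnegativity are immediate from the definition. The choices $p=x$ and $p=x^\star$ give the rest of part 1.

For part 2, every $p\in\mathcal X$ satisfies

$$F(x)\le F(p)+g^\top(x-p)\le F(p)+\frac{\|x-p\|^2}{2\lambda}+\frac{\lambda\|g\|^2}{2}.$$

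For part 3, let $\lambda'>\lambda$ and $\rho=(\lambda+1/\mu)/(\lambda'+1/\mu)\in(0,1)$. Then

$$\lambda'=\frac\lambda\rho+\frac{1-\rho}{\mu\rho}.$$

Let $p$ attain $F_\lambda(x)$, and put $p'=\rho p+(1-\rho)x^\star$. Strong convexity gives

$$F(p')\le\rho F(p)-\tfrac{\mu}{2}\rho(1-\rho)\|p-x^\star\|^2 .$$

Write $x-p'=(x-p)+(1-\rho)(p-x^\star)$. The inequality $\|v+w\|^2/(s+t)\le\|v\|^2/s+\|w\|^2/t$, applied with the above decomposition of $\lambda'$, gives

$$\frac{\|x-p'\|^2}{2\lambda'}\le\rho\,\frac{\|x-p\|^2}{2\lambda}+\tfrac\mu2\rho(1-\rho)\|p-x^\star\|^2 .$$

Adding the two bounds proves $F_{\lambda'}(x)\le\rho F_\lambda(x)$. ∎

## Appendix B.

*Proof of Theorem 2.* Write $u=u_k\ge\log2$ and $N=N_k$.

**Upper bound.** Every subsequence has a further subsequence along which $(\log k)/N$ converges to some $t\in[0,1]$. Along it, apply Theorem 1 with a fixed $c$ that nearly attains $R(M^2t,\sigma^2(1-t))$. Continuity and homogeneity of $R$ give the upper bound in (11).

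**Lower bound.** By the same two properties, it suffices to prove

$$Q_k(\delta_k)/\alpha_k\ge R(M_0^2\log k,\sigma_0^2u)-o(N)\tag{19}$$

for arbitrary fixed $M_0>0$ and $0<\sigma_0\le\sigma$ with $M_0^2+\sigma_0^2<M^2$. In case (C), put $\mu=0$ below.

The construction gives each of many late iterations its own block of coordinates. The slopes on these blocks are harmonic in the remaining time, as in the deterministic example of Harvey et al. (2019). One part of the noise displaces the new block. A second part acts along the direction in which the older blocks raise the cost. We then change the measure so that this second part has a positive mean.

*Step 1: parameters.* Fix $\varepsilon\in(0,1/2)$. By (12), we can split $(1-\varepsilon)u=u'+u''$ into nonnegative parts, with $u''=0$ in case (C), so that

$$R\big(M_0^2\log k,(1-\varepsilon)\sigma_0^2u\big)=\frac{\big(M_0\sqrt{\log k}+\sigma_0\sqrt{2u'}\big)^2}{4}+\frac{\sigma_0^2u''}{2-c_0}.\tag{20}$$

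Let $G=k/u$ in case (S) and $G=k/u^2$ in case (C). Since $\alpha_ku\to0$, we have $G\to\infty$. Define

$$h=\min\{G^{1/3},\log k\},\qquad s_0=\lceil uh\rceil,\qquad s_1=\lfloor uG/h\rfloor,\qquad L=\sum_{s=s_0}^{s_1}\frac1s .$$

Then $s_0/u\to\infty$, $s_1=o(k)$ and $L\to\infty$. Moreover,

$$L=\log(G/h^2)+o(1)=\log k+o(N).$$

Put $n=k-s_1$ and $J=\{n,\dots,k-s_0\}$. Let

$$\omega=\tfrac12\Big(M_0+\sigma_0\sqrt{2u'/L}\Big),\qquad b_j=\frac{\omega}{k-j}\quad(j\in J),\qquad W_l^2=\sum_{j<l}b_j^2,$$

with $b_j=0$ for $j\notin J$. Then $\omega^2L=O(N)$, and

$$W_k^2\le\frac{\omega^2}{s_0-1}\to0,\qquad
V^2:=\sum_{l=n}^{k-1}W_l^2=\omega^2\sum_{s=s_0}^{s_1}\frac{s-1}{s^2}=(1+o(1))\,\omega^2L.\tag{21}$$

*Step 2: the problem.* Fix an integer $d_0\ge M^2/\sigma^2$. A point $x$ consists of a scalar $x^0$ and blocks $x^j\in\mathbb R^{d_0}$, $j\in J$. Let

$$f(x)=\frac\mu2\|x\|^2+\sum_{j\in J}b_j\|x^j\|,\qquad\mathcal X=\{x:\|x\|\le\varrho\},\qquad X_1=x^\star=0 .$$

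Here $\varrho>0$ is a constant with $M_0^2+(\sigma_0+\mu\varrho)^2<M^2$, and $\varrho\le D$ in case (C). At a zero block, the oracle uses the zero subgradient of the norm.

Let $U_j$ be uniform on the unit vectors $\{\pm d_0^{-1/2}\}^{d_0}$, embedded in block $j$. Let $\xi_l$ be uniform signs. All these variables are independent, and $(U_l,\xi_l)$ is drawn at iteration $l$. Let $I=\{l:\varepsilon k\le l<n\}$ in case (S), and $I=\emptyset$ in case (C). The noise is

$$Z_l=M_0\mathbf 1_{\{l\in J\}}U_l+\sigma_0\xi_lv_l,\qquad
v_l=\begin{cases}e_0,&l\in I,\\ W_l^{-1}\sum_{j\in J,\,j<l}b_jU_j,&n<l<k,\\0,&\text{otherwise},\end{cases}$$

where $e_0$ is the unit vector of the scalar coordinate.

The vector $v_l$ is $\mathcal F_l$-measurable, has norm at most one, and is orthogonal to block $l$. Since $M_0^2/d_0\le\sigma^2$ and $\sigma_0\le\sigma$, Assumption 2 follows from $\cosh t\le e^{t^2/2}$.

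Projection onto $\mathcal X$ only rescales a vector. Hence block $l$ of both $X_l$ and $g_l$ is zero, and

$$\|\tilde g_l\|^2\le M_0^2+(\sigma_0+\mu\varrho+W_k)^2\le M^2$$

for large $k$. This is Assumption 3. We also have $\|Z_l\|\le M$, and $f$ is $M$-Lipschitz on $\mathcal X$, as used in Section 4.2.

*Step 3: change of measure.* Put $\beta_l=\alpha_l\prod_{i=l+1}^{k-1}(1-\mu\alpha_i)$. Since $s_1=o(k)$, we have $\beta_l=(1+o(1))\alpha_k$ uniformly for $n\le l<k$. In case (S), uniformly on $I$,

$$\beta_l=(1+o(1))\,\alpha_k(l/k)^{a\mu-1}.$$

A Riemann sum therefore shows that $V_0^2:=\sum_{l\in I}\beta_l^2$ satisfies

$$\mu V_0^2=(1+o(1))\,\alpha_k\,\frac{1-\varepsilon^{2a\mu-1}}{2-c_0}.\tag{22}$$

Define a measure $\widetilde{\mathbb P}$ by changing only the means of the independent signs $\xi_l$. Their new means are

$$m_l=\sqrt{2u''}\,\beta_l/V_0\quad(l\in I),\qquad m_l=\sqrt{2u'}\,W_l/V\quad(n\le l<k),$$

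and zero otherwise. Then $\sum_lm_l^2=2(1-\varepsilon)u$. By (21) and (22),

$$\max_lm_l^2=O(u/k+u/s_0)\to0.$$

A sign with mean $t$ has relative entropy $t^2/2+O(t^4)$ with respect to a uniform sign. Hence

$$\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)=(1+o(1))(1-\varepsilon)u.\tag{23}$$

*Step 4: the projection is rarely active.* The iterates stay at zero until the noise starts. Let $H$ be the sum of $\alpha_l^2$ over $I\cup\{n,\dots,k-1\}$. We have $H=O(1/k)$ in case (S) and $H=O(s_1/k)$ in case (C). In both cases $uH\to0$.

Let $Y_1=0$ and $Y_{l+1}=X_l-\alpha_l\tilde g_l$, and let $T$ be the first index with $\|Y_T\|>\varrho$. For $l<T$ we have $X_l=Y_l$. Since $g_l^\top X_l\ge0$,

$$\|Y_{l+1}\|^2\le\|Y_l\|^2+2\alpha_lZ_l^\top X_l+\alpha_l^2M^2\qquad(l<T).$$

Under $\widetilde{\mathbb P}$, the conditional mean of $Z_l$ has norm at most $\sigma_0m_l$. Summing up to $\min\{T,k\}$ and applying the Cauchy–Schwarz inequality gives

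$$\varrho^2\,\widetilde{\mathbb P}(T\le k)\le\widetilde{\mathbb E}\|Y_{\min\{T,k\}}\|^2\le2\sigma_0\varrho\sqrt{2uH}+M^2H\to0 .$$

*Step 5: the final error.* Let $S_l=\sum_{j\in J,\,j<l}b_jU_j^\top X_l$. Then

$$F(X_k)\ge S_k+\tfrac\mu2(X_k^0)^2.$$

Subgradients of a norm have length at most one. On $\{T>k\}$, the update (1) therefore gives, for $n\le l<k$,

$$S_{l+1}\ge(1-\mu\alpha_l)S_l+\alpha_l\big(M_0b_l-W_l^2+\sigma_0\xi_lW_l\big).$$

We have $S_n=0$, and the factors $1-\mu\alpha_l$ are positive for large $k$. Thus

$$S_k\ge\sum_{l=n}^{k-1}\beta_l\big(M_0b_l-W_l^2+\sigma_0\xi_lW_l\big).$$

Under $\widetilde{\mathbb P}$, the sum on the right has standard deviation $O(\alpha_k\sqrt N)$. By (21) and the choice of $\omega$, its mean is

$$\alpha_k\Big(M_0\omega L-\omega^2L+\sigma_0\omega\sqrt{2u'L}+o(N)\Big)
=\alpha_k\bigg(\frac{\big(M_0\sqrt{\log k}+\sigma_0\sqrt{2u'}\big)^2}{4}+o(N)\bigg).$$

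In case (S), on $\{T>k\}$ we also have

$$X_k^0=\sigma_0\sum_{l\in I}\beta_l\xi_l=\sigma_0V_0\big(\sqrt{2u''}+\chi\big),\qquad \chi=V_0^{-1}\sum_{l\in I}\beta_l(\xi_l-m_l).$$

Under $\widetilde{\mathbb P}$, the variable $\chi$ has mean zero and variance at most one. It follows that

$$\tfrac\mu2(X_k^0)^2\ge\sigma_0^2\,\mu V_0^2\big(u''-\sqrt{2u''}\,|\chi|\big).$$

Combine these bounds with (20), (22), Step 4 and Chebyshev's inequality. We obtain events $E_k$ with $\widetilde{\mathbb P}(E_k)\to1$ on which

$$F(X_k)/\alpha_k\ge\gamma_\varepsilon\,R\big(M_0^2\log k,(1-\varepsilon)\sigma_0^2u\big)-o(N),\tag{24}$$

with a deterministic $o(N)$ term. Here $\gamma_\varepsilon=1-\varepsilon^{2a\mu-1}$ in case (S), and $\gamma_\varepsilon=1$ in case (C).

*Step 6: return to the original measure.* Apply the data processing inequality to the indicator of $E_k$. Its entropy under $\widetilde{\mathbb P}$ tends to zero, so

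$$\widetilde{\mathbb P}(E_k)\log\frac1{\mathbb P(E_k)}\le\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)+o(1).$$

By (23) and $u\ge\log2$, we get $\mathbb P(E_k)>e^{-u}=\delta_k$ for large $k$. The right side of (24) is therefore a lower bound on $Q_k(\delta_k)/\alpha_k$. Since $\varepsilon$ can be arbitrarily small, (19) follows. ∎

## Appendix C.

*Proof of Corollary 1.* Apply Theorem 1 with $\delta=k^{-1-\varepsilon}$ and use the Borel–Cantelli lemma. Taking the infimum over rational $c\in(c_0,2)$ and rational $\varepsilon>0$ gives the upper bound.

For the lower bound we use long runs of equal noise values, as in (Jain et al., 2019). Let

$$\mathcal X=[-\varrho,\varrho],\qquad f(x)=\frac\sigma8|x|+\frac\mu2x^2.$$

In case (S), choose $\varrho=\sigma/(8\mu)$. In case (C), put $\mu=0$ and $\varrho=D$. Let the $Z_l$ be independent and uniform on $\{\pm\sigma/2\}$. We may take $|g_l|\le\sigma/4$, so Assumptions 1–4 hold. A step with $Z_l=\sigma/2$ either moves the iterate right by at least $\sigma\alpha_l/4$, or ends at $\varrho$.

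The interval $[4^i,2\cdot4^i)$ contains $\lfloor4^i/i\rfloor$ disjoint blocks of $i$ iterations. The probability that no block has only positive noise is at most $\exp(-2^{-i}\lfloor4^i/i\rfloor)$, which is summable in $i$. Almost surely, such a block therefore exists for every large $i$. At its beginning or its end,

$$|X_l|\ge\min\{\varrho,\ i\sigma\alpha_{2\cdot4^i}/8\}.$$

For these indices $l$ and large $i$, the error $F(X_l)$ is at least a fixed positive multiple of $\alpha_l\log l$. ∎

*Proof of Proposition 2.* By Jensen's inequality, (10) implies $\|g_l\|\le M$, so Lemma 3 applies. By (8) and Markov's inequality, with probability at least $1-\delta$,

$$F(X_k)\le\sum_{l<k}w_l\|\tilde g_l\|^2+C\alpha_k\Big(M^2+\frac{D^2}{a^2}\Big)+\frac{\alpha_k\sigma^2\log(1/\delta)}{2-c}.$$

Let $\bar w=C\alpha_k$, so that $w_l\le\bar w$ for all $l$. Concavity of $t\mapsto t^{w_l/\bar w}$ and (10) give

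$$\mathbb E\Big[\exp\Big(\frac{w_l\|\tilde g_l\|^2}{\bar wM^2}\Big)\Big|\,\mathcal F_l\Big]\le e^{w_l/\bar w}.$$

Iterating this bound and applying Markov's inequality shows that, with probability at least $1-\delta$,

$$\sum_{l<k}w_l\|\tilde g_l\|^2\le M^2\sum_{l<k}w_l+\bar wM^2\log(1/\delta).$$

A union bound and (7) complete the proof. ∎
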